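# Resource Allocation Games over Large Separable Coalitions: The Round Complexity Is Nearly Linear in the Number of Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly convergent algorithms are known for resource allocation games over interacting coalitions, but their guarantees deteriorate with the number $n$ of agents. This paper studies how much of that loss is necessary. There are $N$ coalitions on a network of diameter $D$, each individual cost is convex and $l$-smooth, the game is $\mu$-strongly monotone, and $\kappa=l/\mu$. Suppose first that no agent's cost depends on its teammates' decisions. A deterministic algorithm then reaches relative error $\varepsilon$ in $O(DN\kappa\log(2N)\log(1/\varepsilon))$ rounds and meets every budget in every round. This bound does not involve $n$, although messages and local work are polynomial in $n$. Conversely, let $N\ge2$ and $\kappa\ge10$, and let the network contain two distant families of polynomially large coalitions. Every randomized algorithm with polynomially many cost evaluations then needs $\Omega(DN\kappa\log(1/\varepsilon))$ rounds, whatever its messages. If costs may depend on teammates, two coalitions can require $\Omega(D(n/\log n)^{1/3})$ rounds even for $\kappa=10$.

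**Index Terms.** Distributed resource allocation, Nash equilibrium seeking, multi-coalition game, round complexity, lower bound.

## I. Introduction

In a multi-coalition game, agents cooperate within their own coalitions while the coalitions compete [2], [3]. Zhou, Wen, Lv, Yang and Chen [1] introduced the version in which each coalition divides a fixed budget among its members. They distinguished a *special case*, where an agent's cost depends only on its own decision and on rival coalitions, from a *general case*, where it may depend on all decisions. For each case they gave an algorithm that preserves the budgets and converges linearly to the Nash equilibrium (NE).

With $n$ agents, $N$ coalitions and individual condition number $\kappa$, the guarantee of [1] for the special case is no better than order $(n^2\kappa^2/N)\log(1/\varepsilon)$ rounds. Faster schemes for games and variational inequalities are available [4]–[7]. For instance, extragradient steps [5] with flooding take $O(D\sqrt n\,\kappa\log(1/\varepsilon))$ rounds in the special case on a network of diameter $D$. The factor $\sqrt n$ comes from the Lipschitz constant of the pseudo-gradient. The decoupled method of [6] pays only for the coupling between players, but the coupling between two coalitions can also be of order $\sqrt n$ (Example 1).

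Known lower bounds concern other models. Kovalev et al. [7] treat span algorithms for sums of operators on a shared variable. Zhang et al. [8] and Censor and Shehu [9] treat randomized algorithms for a single operator, with higher-order and delayed oracles respectively. These results do not say how $n$ and $N$ enter when smoothness is assumed only for individual costs.

The contributions of this paper are as follows.

(i) For the special case, a deterministic budget-preserving algorithm takes $O(DN\kappa\log(2N)\log(1/\varepsilon))$ rounds, with messages and local work polynomial in $n$ (Theorem 1). It rests on a reciprocity property: the effect of an agent on its rivals' marginal costs can be read, up to a size-independent error, from that agent's own cost.

(ii) For the special case with $N\ge2$ and $\kappa\ge10$, $\Omega(DN\kappa\log(1/\varepsilon))$ rounds are necessary on networks with two distant families of polynomially large coalitions (Theorem 2). The bound covers randomized algorithms with unrestricted messages and polynomially many evaluations. In this regime (i) is optimal up to a factor $O(\log N)$, and up to a constant for bounded $N$.

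(iii) For the general case and the same algorithms, two coalitions with $\kappa=10$ can require $\Omega(D(n/\log n)^{1/3})$ rounds (Theorem 3). This proves the intuition of [1] that the special case is easier.

Several tools come from earlier work. Hiding a chain from parallel queries goes back to Nemirovski [10], and contractions with flat gates appear in [8], [9]. Alternating a chain between distant nodes follows [11], [12]. The outer step of the algorithm is of hybrid proximal extragradient type [13]. The proof of Lemma 1 uses a second-difference estimate of the kind found in [14] and a dyadic argument familiar from quasi-linear maps [15]. The new ingredients are the reciprocity surrogate and a construction through which $N$ separable coalitions slow a hidden chain by a factor of order $N$.

Section II states the problem. Sections III and IV treat the special and general cases, and Section V concludes. The lemmas are proved in the Appendix.

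**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_a$ a coordinate vector, and $\mathbf 1$ the all-ones vector. For a vector $h$ with coalition blocks $h^{1},\dots,h^{N}$, put $\|h\|_{(1)}=\sum_i\|h^{i}\|$ and $\|h\|_{(\infty)}=\max_i\|h^{i}\|$. These two norms are dual. For $A\succ0$, put $\|w\|_A^2=w^\top Aw$.

## II. Problem Statement

### A. Game Formulation

A set of $n\ge2$ agents is partitioned into coalitions $\mathcal V_1,\dots,\mathcal V_N$. Agent $a$ has a decision $x_a\in\mathbb R$, an initial resource $R_a$ and a cost $f_a:\mathbb R^n\to\mathbb R$. Coalition $i$ chooses its block $x^i$ to solve

$$\min_{x^i}\ \Phi_i(x)=\sum_{a\in\mathcal V_i}f_a(x)\qquad\text{s.t.}\quad\sum_{a\in\mathcal V_i}x_a=\sum_{a\in\mathcal V_i}R_a. \tag{1}$$

This is the *general case*. In the *special case* the coalitions are separable: for $a\in\mathcal V_i$, the cost $f_a$ depends only on $x_a$ and on decisions outside $\mathcal V_i$.

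The pseudo-gradient $\mathcal P$ has entries $\mathcal P_a=\partial\Phi_i/\partial x_a$ for $a\in\mathcal V_i$. In the special case, $\mathcal P_a=\partial f_a/\partial x_a$. The assumptions are those of [1], with a common bound $l$ on the smoothness constants.

**Assumption 1.** Each $f_a$ is convex and has an $l$-Lipschitz gradient on $\mathbb R^n$.

**Assumption 2.** For some $\mu>0$, $\langle\mathcal P(x)-\mathcal P(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

Put $\kappa=l/\mu$. Let $\mathcal X$ be the affine space of allocations meeting all budgets, $\mathcal T$ its direction space, and $\Pi$ the orthogonal projection onto $\mathcal T$. With $F=\Pi\mathcal P$, the NE is the unique $x^*\in\mathcal X$ satisfying $F(x^*)=0$.

*Example 1.* Take two coalitions of even size $m$ and a vector $s\in\{\pm1\}^m$ with $\mathbf 1^\top s=0$. Give their $j$th members the costs

$$\tfrac12\big(x^1_j+s_js^\top x^2/\sqrt m\big)^2\quad\text{and}\quad\tfrac12\big(x^2_j-s_js^\top x^1/\sqrt m\big)^2 .$$

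This is a special-case game with $l=2$ and $\mu=1$. Nevertheless, the Lipschitz constant of $F$ on $\mathcal X$ is $\sqrt{1+m}$. ∎

### B. Network Topology and Admissible Algorithms

**Assumption 3.** The communication graph is undirected and connected, as is the subgraph induced by each coalition.

The agents know the graph, its diameter $D$, the coalitions, $l$, $\mu$ and the initial allocation $x(0)=(R_a)_a$. In round $t$, each agent $a$ does the following, in order.

1. It evaluates $f_a$ and $\nabla f_a$ at adaptively chosen points of $\mathbb R^n$.
2. It exchanges arbitrary messages with its neighbors.
3. It sets its state $x_a(t)$.

An algorithm is any measurable rule for these choices, defined for all histories and possibly using shared randomness. The integer $Q\ge1$ bounds the total number of evaluations per agent in the rounds under consideration. An iteration of either algorithm of [1] takes a bounded number of such rounds.

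**Definition 1.** For $N\ge2$, the network is *$(m,\Delta)$-separated* if there are two disjoint families of $\lceil N/4\rceil$ coalitions each, and $m$ marked agents in each of these coalitions, such that marked agents of different families are at distance at least $\Delta$.

Every network whose coalitions have at least $m$ members is $(m,1)$-separated. A path on which coalitions of size $2m$ occupy consecutive intervals is $(m,\lceil n/4\rceil)$-separated.

There is also an $(m,D)$-separated network of any diameter $D$ with $n\le Nm+D$. For $D=1$, take a complete graph. For $D\ge2$, place the families in two cliques and attach each clique completely to one end of a path of $D-1$ further agents. Assign these agents to one coalition.

### C. Design Objective

The objective is to determine the number $t$ of rounds needed to ensure

$$\|x(t)-x^*\|\le\varepsilon\|x(0)-x^*\|. \tag{2}$$

The algorithm below keeps $x(t)\in\mathcal X$ for all $t$. The lower bounds do not require this.

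## III. Round Complexity for the Special Case

### A. Algorithm Design

Given a base point $x$, agent $a$ can evaluate the function of one real variable

$$\psi_a(t)=\nabla f_a(x)-\nabla f_a(x+te_a)\in\mathbb R^n. \tag{3}$$

The algorithm uses $\sum_a\psi_a(h_a)$ as a surrogate for $\mathcal P(x+h)-\mathcal P(x)$. Set

$$\beta=(2+4\lceil\log_2N\rceil)Nl,\qquad \tau=20\beta,\qquad L=\sqrt n\,l,\qquad B=2+L/\tau,$$

$$\eta=\frac1{320B^4\tau},\qquad M_1=\Big\lceil\frac{160Bnl}{\tau}\Big\rceil,\qquad M_2=\Big\lceil\frac{160B}{\eta\tau}\Big\rceil .$$

A *stage* starts from an allocation $x\in\mathcal X$ known to all agents. It consists of three floodings of $D$ rounds each.

**Step 1.** Each agent floods $\mathcal P_a(x)$, and all compute $r=4\|F(x)\|/\tau$. If $r=0$, then $x=x^*$ and the algorithm stops.

**Step 2.** Each agent floods the values of $\psi_a$ on the grid $\{jr/M_1:j\in\mathbb Z,\ |j|\le M_1\}$. Let $[t]$ denote a grid point nearest to $t$, with a common tie-breaking rule. All agents form

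$$\mathcal M(h)=\tau h+F(x)+\Pi\sum_a\psi_a([h_a]).$$

Without communicating, they compute $h(0)=0$ and

$$h(s+1)=h(s)-\eta\mathcal M(h(s)),\qquad 0\le s<M_2. \tag{4}$$

Write $\operatorname{av}$ for the average over $0\le s<M_2$.

**Step 3.** Each agent floods $\operatorname{av}\mathcal P_a(x+h(s))$. All compute

$$v=\operatorname{av}F(x+h(s)),\qquad y=x+\operatorname{av}h(s),\qquad x^+=\frac{\tau x-v+2\mu y}{\tau+2\mu}. \tag{5}$$

The states remain at $x$ during the stage and switch to $x^+$ at its end.

*Example 1 revisited.* The Jacobian $J$ of $\mathcal P$ satisfies $J+J^\top=2I$, and $\sum_a\psi_a(h_a)=-J^\top h=Jh-2h$. The surrogate therefore has error $2\|h\|$, although $\|Jh\|$ can equal $\sqrt{1+m}\,\|h\|$. ∎

**Remark 1.** A stage uses $O(n^{5/2})$ evaluations per agent and polynomially many arithmetic operations. Its messages are larger than those of [1], and they carry gradient information across coalitions. The improvement claimed here is in the number of rounds.

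### B. Convergence Analysis

**Theorem 1.** *In the special case, under Assumptions 1–3, the algorithm satisfies $x(t)\in\mathcal X$ for all $t$, and*

$$\|x(3Dk)-x^*\|^2\le\Big(1+\frac1{(20+40\lceil\log_2N\rceil)N\kappa}\Big)^{-k}\|x(0)-x^*\|^2$$

*for all $k\ge0$. For $\varepsilon\le1/2$, it achieves (2) in $O(DN\kappa\log(2N)\log(1/\varepsilon))$ rounds.*

The proof depends on the following lemma, which is proved in Appendix A.

**Lemma 1 (Reciprocity).** *In the special case, under Assumptions 1 and 2, all $x,h\in\mathbb R^n$ satisfy*

$$\Big\|\mathcal P(x+h)-\mathcal P(x)-\sum_a\psi_a(h_a)\Big\|\le\beta\|h\| .$$

**Proof of Theorem 1.** Consider a stage with $r>0$. All $h(s)$ and $v$ lie in $\mathcal T$, so $x^+\in\mathcal X$. Each $\mathcal P_a$ is $l$-Lipschitz, so $F$ is $L$-Lipschitz.

Put $\zeta=\tau r/(160B)$. For $\|h\|\le r$, rounding changes $\sum_a\psi_a(h_a)$ by at most $nlr/M_1\le\zeta$. By Lemma 1, every $h\in\mathcal T$ with $\|h\|\le r$ therefore satisfies

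$$\|\mathcal M(h)-\tau h-F(x+h)\|\le\frac{\tau}{20}\|h\|+\zeta,\qquad\|\mathcal M(h)\|\le B\tau r. \tag{6}$$

The iterates (4) stay in this ball. If $\|h(s)\|\le r/2$, this holds because the step has length at most $\eta B\tau r\le r/2$. If $h=h(s)$ satisfies $r/2\le\|h\|\le r$, monotonicity and (6) give

$$\langle\mathcal M(h),h\rangle\ge\|h\|\Big(\frac{19}{20}\tau\|h\|-\frac{\tau r}4-\zeta\Big)\ge\frac{\tau r^2}{10}\ge\frac\eta2\|\mathcal M(h)\|^2,$$

so the norm does not increase.

Summing (4), and then the corresponding identities for $\|h(s+1)\|^2$, yields

$$\|\operatorname{av}\mathcal M(h(s))\|\le\frac r{\eta M_2}\le\zeta,\qquad \operatorname{av}\langle\mathcal M(h(s)),h(s)\rangle\le\frac\eta2(B\tau r)^2=\frac{\tau r^2}{640B^2}. \tag{7}$$

Let $H^2=\operatorname{av}\|h(s)\|^2$. By the Lipschitz bound, (6) and (7),

$$\frac{\tau r}4-LH\le\|v\|\le\frac{21}{20}\tau H+2\zeta .$$

Thus $B\tau H\ge\tau r/4-2\zeta\ge\tau r/8$. It follows that $r\le8BH$ and $\zeta\le\tau H/20$. Substituting these bounds gives

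$$\|v\|\le\frac{23}{20}\tau H,\qquad\operatorname{av}\langle F(x+h(s)),h(s)\rangle\le\Big(\frac1{10}-1+\frac1{20}+\frac1{20}\Big)\tau H^2=-\frac45\tau H^2 .$$

Assumption 2, the equation $F(x^*)=0$ and Jensen's inequality now imply

$$\begin{aligned}\langle v,x-x^*\rangle&=\operatorname{av}\langle F(x+h(s)),x+h(s)-x^*\rangle-\operatorname{av}\langle F(x+h(s)),h(s)\rangle\\&\ge\mu\|y-x^*\|^2+\tfrac45\tau H^2 .\end{aligned}$$

Let $z=x-v/\tau$. Since $(23/20)^2<8/5$,

$$\|z-x^*\|^2\le\|x-x^*\|^2-\frac{2\mu}\tau\|y-x^*\|^2 .$$

By (5), $x^+$ is a convex combination of $z$ and $y$. Hence

$$(\tau+2\mu)\|x^+-x^*\|^2\le\tau\|z-x^*\|^2+2\mu\|y-x^*\|^2\le\tau\|x-x^*\|^2 .$$

Inserting the value of $\tau$ proves the theorem. ∎

### C. Lower Bound

Throughout, $C_0$ denotes a sufficiently large absolute constant.

**Theorem 2.** *Let $N\ge2$, $\kappa\ge10$, and let $K\ge1$ be an integer. Suppose that the network is $(m,\Delta)$-separated with*

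$$m\ge C_0KN^3\kappa^2\big(N+\ln(nQ)\big).$$

*For every algorithm with at most $Q$ evaluations per agent, there is a special-case game satisfying Assumptions 1 and 2, with $x^*\ne x(0)$, on which with probability at least $0.9$,*

$$\|x(t)-x^*\|\ge\frac13\exp\Big(-\frac{100K}{N\kappa}\Big)\|x(0)-x^*\|\qquad\text{for all }t\le K\Delta .$$

The hard games are constructed as follows. Translate the decisions so that $x(0)=0$ and all budgets vanish. Fix integers $1\le p\le\lceil N/4\rceil$ and $K\ge1$, and a number $\mu\in(0,1/2]$. Put

$$\Lambda=p+2,\quad\theta=\frac\mu\Lambda\le\frac16,\quad\gamma=1-2\theta,\quad b_k=\gamma^{2(k-1)},\quad\nu=2p^2,$$

$$W_k=\frac{C_1\nu b_k}{\theta},\qquad d=\big\lceil C_2\theta^{-2}(\Lambda+\ln(nQ))\big\rceil .$$

The absolute constants $C_1,C_2\ge1$ are chosen in the Appendix. Assume that $m\ge2pKd$.

*Cells.* Select $p$ coalitions from each family. Form disjoint *cells* $\mathcal C_{kj}$ for $1\le k\le2K$ and $1\le j\le d$. A cell contains $2p$ marked agents from each selected coalition of the first family if $k$ is odd, and of the second family if $k$ is even. It thus has $\nu$ agents. *Level $k$* is the union of the cells $\mathcal C_{kj}$.

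Among the $2p$ teammates in a cell, put $u_a=x_a$ for one half and $u_a=-x_a$ for the other half. Put $u_a=x_a$ outside the cells. Any $u$ that is constant on each cell and zero elsewhere meets all budgets.

*Gates.* Fix a smooth odd function $\rho$ with $\rho(t)=t$ on $[-1,1]$, $0\le\rho'\le1$, and $\rho'=0$ outside $[-2,2]$. Then $|\rho|\le2$.

Let $g$ be the $C^2$ function that vanishes on $(-\infty,\theta]$ and whose second derivative is the symmetric tent of height $1/\theta$ on $[\theta,3\theta]$. Then $0\le g'\le1$ and $g(1)=\gamma$.

Given signs $\sigma_{kj}\in\{\pm1\}$, let $\bar u_{kj}$ be the mean of $u$ on $\mathcal C_{kj}$, and define

$$c_k=\frac1d\sum_{j=1}^d\sigma_{kj}\,\rho\Big(\frac{\bar u_{kj}}{b_k}\Big),\qquad G_1=1,\qquad G_{k+1}=\gamma b_k\,g(c_k).$$

*Costs.* For $a\in\mathcal C_{kj}$, let $\mathcal R_a$ be the set of agents of that cell outside the coalition of $a$. Let $\mathcal D_a$ consist of $a$, the set $\mathcal R_a$, and level $k-1$ (empty if $k=1$). Define

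$$\Psi_a=W_k\,\rho\Big(\frac{u_a}{W_k}\Big)\prod_{a'\in\mathcal R_a}\rho'\Big(\frac{u_{a'}}{W_k}\Big),$$

$$f_a=\frac32\sum_{a'\in\mathcal D_a}u_{a'}^2+\frac{u_a}{2p}\sum_{a'\in\mathcal R_a}u_{a'}-\Lambda\sigma_{kj}G_k\Psi_a. \tag{8}$$

Agents outside the cells have $f_a=\mu u_a^2/2$. No cost depends on a teammate, so this is a special-case game.

**Remark 2.** The second term of (8) gives each cell mean a stiffness $\Lambda=p+2$, while each individual cost has bounded curvature. This is the source of the factor $N$. Global smoothness requires the factor $\Psi_a$ to be bounded. The product in $\Psi_a$ makes nearly the whole cell switch off together, which preserves monotonicity despite this cutoff.

The following two lemmas are proved in Appendices B and C.

**Lemma 2.** *For every choice of signs, game (8) satisfies Assumption 1 with $l=5$ and Assumption 2 with constant $\mu$. Its NE is $u_a^*=\sigma_{kj}b_k$ on $\mathcal C_{kj}$ and zero elsewhere.*

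**Lemma 3.** *For every algorithm with at most $Q$ evaluations per agent, there are signs such that, with probability at least $0.9$,*

$$\|x(t)-x^*\|\ge\tfrac13e^{-5\theta K}\|x^*\|\qquad\text{for all }t\le K\Delta .$$

*This holds even if an evaluation by an agent in a cell returns the values and gradients, at the chosen point, of all costs (8) belonging to its family.*

**Proof of Theorem 2.** Multiplying all costs by a constant reduces the claim to $l=5$ and $\mu=5/\kappa\le1/2$. Take $p=\lceil N/4\rceil$. Then $N/4\le\Lambda\le2N$, so $5\theta\le100/(N\kappa)$ and $\theta^{-1}\le N\kappa$. For large $C_0$, the hypothesis gives $m\ge2pKd$. Lemmas 2 and 3 complete the proof. ∎

**Corollary 1.** *Let $N\ge2$, $\kappa\ge10$, $\varepsilon\le10^{-3}$ and $Q\ge n^4$. Suppose that the network satisfies Assumption 3 and is $(m,\Delta)$-separated with*

$$\Delta\ge D/4,\qquad m\ge C_0N^4\kappa^3\big(N+\ln(nQ)\big)\ln(1/\varepsilon).$$

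*Among algorithms with at most $Q$ evaluations per agent, the optimal worst-case number of rounds for achieving (2) with probability at least $1/2$ in the special case is*

$$\Omega\big(DN\kappa\log(1/\varepsilon)\big)\quad\text{and}\quad O\big(DN\kappa\log N\log(1/\varepsilon)\big).$$

*Proof.* Apply Theorem 2 with $K=\lfloor N\kappa\ln(1/(4\varepsilon))/100\rfloor\ge1$. With probability at least $0.9$, the relative error stays at least $4\varepsilon/3$ for $K\Delta$ rounds. The upper bound is Theorem 1. Its algorithm uses $O(n^{5/2}N\kappa\log N\log(1/\varepsilon))$ evaluations per agent, which is at most $n^4$ because $n\ge m$ and $C_0$ is large. ∎

## IV. Round Complexity for the General Case

In the general case, teammates can share a coalition cost. This rules out any analogue of Theorem 1.

**Theorem 3.** *Let $N\ge2$, $\kappa\ge10$, and let $K\ge T\ge1$ be integers. Suppose that the network is $(m,\Delta)$-separated with $m\ge C_0KT^2\ln(nQ)$. For every algorithm with at most $Q$ evaluations per agent, there is a game (1) satisfying Assumptions 1 and 2, with $x^*\ne x(0)$, on which with probability at least $0.9$,*

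$$\|x(t)-x^*\|\ge\tfrac13e^{-K/T}\|x(0)-x^*\|\qquad\text{for all }t\le K\Delta .$$

**Proof.** By scaling, it suffices to give a game with $\mu=1/(2T)$ whose costs are $10\mu$-smooth. Use construction (8) with $p=1$, so that $\theta=1/(6T)$. Each of the two selected coalitions has $2Kd$ agents in cells, and $2Kd\le m$ for large $C_0$.

Replace the cost of each such agent by the average of the $2Kd$ costs (8) in its coalition. The coalition costs do not change, so neither do $\mathcal P$ and $x^*$.

By Lemma 2, the sum of the $2d$ costs at level $k$ is convex and $10d$-smooth. It depends only on levels $k-1$ and $k$. The levels of one coalition have the same parity, so these sums involve disjoint sets of variables. Their total is therefore also $10d$-smooth. Each new cost is thus convex, with smoothness constant

$$\frac{10d}{2Kd}\le\frac5T=10\mu .$$

An evaluation of a new cost can be simulated by one of the stronger evaluations allowed in Lemma 3. That lemma gives the result, since $5\theta\le1/T$. ∎

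**Remark 3.** With $K=T$, reducing the error by a factor of $9$ takes $\Omega(\Delta(m/\ln(nQ))^{1/3})$ rounds once $m\ge C_0\ln(nQ)$. Consider the two-clique network with $N=2$, $D\le m$ and polynomial $Q$. For $\kappa=10$, the general case needs $\Omega(D(n/\log n)^{1/3})$ rounds there, whereas the special case needs $O(D)$.

## V. Conclusion

For separable coalitions, the number of agents can be removed from the round bound for resource allocation games, apart from its effect on the diameter. The price is polynomial local work and message size. On separated networks with large coalitions, the linear dependence on the diameter, the condition number and the number of coalitions is necessary, even if budgets may be violated along the way. Without separability, a polynomial dependence on the number of agents is necessary as well.

A factor $\log N$ remains between the two bounds of Corollary 1. The size thresholds and the exponent $1/3$ in Remark 3 are not claimed to be optimal.

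## Appendix

### A. Proof of Lemma 1

Convolving all costs with a common mollifier preserves Assumptions 1 and 2 and separability, and the gradients converge pointwise. We may therefore assume that the costs are smooth.

Let $J$ be the Jacobian of $\mathcal P$ and let $S=(J+J^\top)/2\succeq0$. By separability, each diagonal coalition block of $S$ is a diagonal matrix with entries $\partial^2f_a/\partial x_a^2\le l$. The Cauchy–Schwarz inequality for $S$, applied to each pair of blocks, gives

$$|w^\top Sh|\le l\,\|w\|_{(1)}\|h\|_{(1)}. \tag{9}$$

Write $E(h)=\mathcal P(x+h)-\mathcal P(x)$.

*One coalition.* Let $h$ be supported on $\mathcal V_i$. For $a\in\mathcal V_i$, separability gives $\nabla f_a(x+h_ae_a)=\nabla f_a(x+h)$. Also $J^\top h=\nabla^2\Phi_i\,h$. Therefore

$$\sum_a\psi_a(h_a)=\nabla\Phi_i(x)-\nabla\Phi_i(x+h)=-\int_0^1J(x+th)^\top h\,dt .$$

Since $E(h)=\int_0^1J(x+th)h\,dt$, inequality (9) yields

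$$\Big\|E(h)-\sum_a\psi_a(h_a)\Big\|_{(\infty)}=\Big\|2\int_0^1S(x+th)h\,dt\Big\|_{(\infty)}\le2l\|h\|. \tag{10}$$

*Second differences.* Put $\omega(y,y')=\langle\mathcal P(y)-\mathcal P(y'),y-y'\rangle$. By monotonicity and (9), $0\le\omega(y,y')\le l\|y-y'\|_{(1)}^2$. For any $y,h,w$, let $Z=\mathcal P(y+h)+\mathcal P(y-h)-2\mathcal P(y)$. Direct expansion gives

$$\begin{aligned}\langle Z,w\rangle&=2\omega(y+w,y)+\tfrac12\omega(y+h,y-h)-\omega(y+w,y+h)-\omega(y+w,y-h)\\&\le2l\|w\|_{(1)}^2+2l\|h\|_{(1)}^2 .\end{aligned}$$

Maximizing over $\|w\|_{(1)}=\|h\|_{(1)}$ shows that

$$\|Z\|_{(\infty)}\le4l\|h\|_{(1)}. \tag{11}$$

*Several coalitions.* Let $h'$ and $h''$ be supported on disjoint sets of coalitions. Apply (11) at the center $x+(h'+h'')/2$ with the two displacements $(h'\pm h'')/2$. Each has $(1)$-norm $\|h'+h''\|_{(1)}/2$. Subtracting the two second differences gives

$$\|E(h'+h'')-E(h')-E(h'')\|_{(\infty)}\le4l\|h'+h''\|_{(1)} .$$

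Now split an arbitrary $h$ into its coalition blocks along a binary tree of depth $\lceil\log_2N\rceil$. The errors at each depth sum to at most $4l\|h\|_{(1)}$. Applying (10) at the leaves gives

$$\Big\|E(h)-\sum_a\psi_a(h_a)\Big\|_{(\infty)}\le(2+4\lceil\log_2N\rceil)\,l\,\|h\|_{(1)} .$$

The inequalities $\|\cdot\|\le\sqrt N\|\cdot\|_{(\infty)}$ and $\|\cdot\|_{(1)}\le\sqrt N\|\cdot\|$ finish the proof. ∎

### B. Proof of Lemma 2

Changing signs of coordinates preserves Assumptions 1 and 2, so we work in the variables $u$.

*Derivative bounds.* The gradient of $c_k$ is supported on level $k$ and constant on each cell. Its entries have absolute value at most $1/(d\nu b_k)$. The Hessian of $c_k$ is block diagonal with norm at most $\|\rho''\|_\infty/(d\nu b_k^2)$. Recall that $\gamma\ge2/3$, $|c_k|\le2$ and $|g''|\le1/\theta$.

Consequently, there is a constant $C\ge1$, depending only on $\rho$, such that

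$$|G_k|\le3b_k,\qquad\|\nabla G_k\|\le\frac\gamma{\sqrt{d\nu}},\qquad\|\nabla^2G_k\|\le\frac C{\theta d\nu b_k}, \tag{12}$$

and, for $a$ in level $k$ and all $a',a''$,

$$|\Psi_a|\le2W_k,\qquad\|\nabla\Psi_a\|\le C\sqrt\nu,\qquad|\partial_{a'}\partial_{a''}\Psi_a|\le\frac C{W_k}. \tag{13}$$

Choose $C_1=3C$. Then

$$\Lambda\,|G_k|\,\frac{C\nu}{W_k}\le\mu. \tag{14}$$

*Convexity and smoothness.* The function $\Psi_a$ depends on at most $\nu$ variables. By (12)–(14),

$$\Lambda\|\nabla^2(G_k\Psi_a)\|\le\mu+\frac{2C\Lambda}{\sqrt d}+\frac{2CC_1\Lambda}{\theta^2d}.$$

Since $d\ge C_2\Lambda/\theta^2\ge C_2\Lambda^2$, this is at most $1$ for large $C_2$. The Hessian of the second term of (8) has norm $\sqrt{|\mathcal R_a|}/(2p)<1$. The cost $f_a$ depends only on the variables in $\mathcal D_a$, and its Hessian in those variables lies between $I$ and $5I$. This proves Assumption 1.

*One cell.* On $\mathcal C_{kj}$, the pseudo-gradient equals

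$$Au_{kj}-\Lambda\sigma_{kj}G_k\chi_{kj}. \tag{15}$$

Here $u_{kj}$ is the restriction of $u$ to the cell, and $\chi_{kj}$ has entries $\partial_a\Psi_a$. The matrix $A$ is $3I$ plus $1/(2p)$ times the adjacency matrix of the complete $p$-partite graph with parts of size $2p$.

Thus $A\mathbf 1=\Lambda\mathbf 1$, and the other eigenvalues of $A$ belong to $\{2,3\}$. For $p=1$, $A=3I$. In all cases,

$$A\succeq2I,\qquad A\succeq(\Lambda/p)I. \tag{16}$$

We claim that, at every point, $\chi=\chi_{kj}$ satisfies

$$|\chi^\top w|\le\sqrt{\nu/\Lambda}\,\|w\|_A\qquad\text{for all }w\in\mathbb R^\nu. \tag{17}$$

Let $\pi_i\in[0,1]$ be the product of $\rho'(u_a/W_k)$ over the members of coalition $i$ in the cell. Put $\pi=\prod_i\pi_i$ and $\delta_i=(1-\pi_i)\prod_{i'\ne i}\pi_{i'}$. For $a$ in coalition $i$,

$$\pi\le\chi_a\le\prod_{i'\ne i}\pi_{i'}=\pi+\delta_i .$$

For independent trials with success probabilities $\pi_i$, the number $\delta_i$ is the probability that only trial $i$ fails. Hence $\sum_i\delta_i\le1-\pi$, and so $\|\chi-\pi\mathbf 1\|\le\sqrt{2p}\,(1-\pi)$. Therefore

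$$|\chi^\top w|\le\pi|\mathbf 1^\top w|+(1-\pi)\sqrt{2p}\,\|w\| .$$

By $A\mathbf 1=\Lambda\mathbf 1$ and (16), both $|\mathbf 1^\top w|$ and $\sqrt{2p}\,\|w\|$ are at most $\sqrt{\nu/\Lambda}\,\|w\|_A$. This proves (17).

*Strong monotonicity.* Agents outside the cells are decoupled and have curvature $\mu$. Let $w$ be supported on the cells, and let $\bar w$ be its orthogonal projection onto vectors that are constant on each cell. Subscripts $k$ and $kj$ denote restrictions to levels and cells. Extend $\|\cdot\|_A^2$ by summing over cells.

Differentiate (15). By (13) and (14), the derivatives of the vectors $\chi_{kj}$ contribute a block-diagonal matrix of norm at most $\mu$ to the Jacobian $J$. Hence

$$w^\top Jw\ge\|w\|_A^2-\mu\|w\|^2-\Lambda\sum_{k\ge2}|\nabla G_k^\top w|\sum_j|\chi_{kj}^\top w_{kj}| .$$

The vector $\nabla G_k$ is supported on level $k-1$ and constant on its cells. So (12) and (17) give

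$$|\nabla G_k^\top w|\le\frac{\gamma\|\bar w_{k-1}\|}{\sqrt{d\nu}},\qquad\sum_j|\chi_{kj}^\top w_{kj}|\le\sqrt{\frac{d\nu}\Lambda}\,\|w_k\|_A .$$

The $k$th subtracted term is thus at most

$$\gamma\sqrt\Lambda\,\|\bar w_{k-1}\|\,\|w_k\|_A\le\frac\gamma2\big(\Lambda\|\bar w_{k-1}\|^2+\|w_k\|_A^2\big).$$

Moreover, $\|w\|_A^2\ge\Lambda\|\bar w\|^2+2\|w-\bar w\|^2$ and $(1-\gamma)\Lambda=2\mu\le1$. It follows that

$$w^\top Jw\ge(1-\gamma)\Lambda\|\bar w\|^2+\|w-\bar w\|^2-\mu\|w\|^2\ge\mu\|w\|^2 .$$

This proves Assumption 2.

*Equilibrium.* At the stated point $u^*$, one has $c_k=1$ and $G_k=b_k$. Since $b_k\le W_k$, also $\chi_{kj}=\mathbf 1$. Hence (15) vanishes. The point meets all budgets, so it is the NE. ∎

### C. Proof of Lemma 3

Allow the stronger evaluations described in the lemma. Fix the algorithm's random seed, draw the signs independently and uniformly, and write $\sigma_k=(\sigma_{kj})_j$.

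Define a *censored run* of $K\Delta$ rounds as follows. For each $1\le k<2K$, evaluations of level-$(k+1)$ costs in rounds $t\le k\Delta$ are answered with $G_{k+1}$ replaced by zero. All other answers are correct.

*The censored run is usually the true run.* The vector $\sigma_k$ occurs only in the last term of (8), at levels $k$ and $k+1$. During the first $k\Delta$ rounds of the censored run, it can therefore enter only through level-$k$ costs, and only from round $(k-1)\Delta+1$ onward.

These costs are evaluated by marked agents of one family. Their answers cannot affect a marked agent of the other family before the message exchange of round $k\Delta$. Thus every point at which a level-$(k+1)$ cost is evaluated in rounds $t\le k\Delta$ is independent of $\sigma_k$.

Since $|\rho|\le2$, Hoeffding's inequality gives $\Pr(c_k>\theta)\le e^{-d\theta^2/8}$ at each such point. If $c_k\le\theta$, then $G_{k+1}$ and its gradient vanish, and the censored answer is correct.

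There are at most $nQ$ evaluations and at most $n$ levels. So all censored answers are correct except with probability $n^2Qe^{-d\theta^2/8}$. When they are, induction over the evaluations shows that the censored and true runs coincide.

*The censored run is inaccurate.* It is independent of $\sigma_{K+1},\dots,\sigma_{2K}$. Fix $k>K$ and $1\le t\le K\Delta$. By Hoeffding's inequality, except with probability $e^{-d/8}$, the state $x(t)$ has $\sigma_{kj}\bar u_{kj}\le0$ for at least $d/4$ indices $j$. Each such cell contributes at least $\nu b_k^2$ to $\|x(t)-x^*\|^2$.

There are at most $n^3$ pairs $(k,t)$, and $\|x^*\|^2=d\nu\sum_{k=1}^{2K}b_k^2$. Hence, except with probability $n^3e^{-d/8}$, all $t\le K\Delta$ satisfy

$$\|x(t)-x^*\|^2\ge\frac{d\nu}4\sum_{k=K+1}^{2K}b_k^2=\frac{\gamma^{4K}}{4(1+\gamma^{4K})}\|x^*\|^2\ge\frac{\gamma^{4K}}9\|x^*\|^2 .$$

For $\theta\le1/6$, one has $\gamma^2\ge e^{-5\theta}$. For large $C_2$, the two failure probabilities sum to at most $0.1$. This holds for every seed, so averaging gives one choice of signs for which the conclusion holds with probability at least $0.9$ over the seed. ∎

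## References

[1] J. Zhou, G. Wen, Y. Lv, T. Yang, and G. Chen, "DRAG: Distributed resource allocation games over multiple interacting coalitions," arXiv:2210.02919, 2022.

[2] M. Ye, G. Hu, and F. L. Lewis, "Nash equilibrium seeking for N-coalition noncooperative games," *Automatica*, vol. 95, 2018.

[3] J. Zhou, Y. Lv, G. Wen, J. Lv, and D. Zheng, "Distributed Nash equilibrium seeking in consistency-constrained multi-coalition games," arXiv:2106.10513, 2021.

[4] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703, 2025.

[5] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *J. Comput. Appl. Math.*, vol. 60, 1995.

[6] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604, 2026.

[7] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," arXiv:2202.02771, 2022.

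[8] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, "Matching higher-order oracle complexity for smooth monotone variational inequalities," arXiv:2609.13462, 2026.

[9] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[10] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[13] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, 1999.

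[14] H. M. Reimann, "Ordinary differential equations and quasiconformal mappings," *Invent. Math.*, vol. 33, 1976.

[15] N. J. Kalton, "The three space problem for locally bounded F-spaces," *Compositio Math.*, vol. 37, 1978.
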